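# A Short Proof of the Two-State Error Rate for the Gaussian Finite Sample Problem

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of the theorem of Cover, Freedman, and Hellman on the smallest error probability with which a two-state machine can distinguish two Gaussian means after $N$ samples. The lower bound is proved directly for every machine, so nothing need be known about the existence, form, or symmetry of an optimal one. One further lemma shows that the same asymptotic formula holds for an arbitrary initial state, as those authors conjectured, and even for time-varying machines.

## 1. INTRODUCTION

Suppose that $X_1,\dots,X_N$ are independent, with common distribution $\mathcal N(\mu_1,\sigma^2)$ under $H_0$ and $\mathcal N(\mu_2,\sigma^2)$ under $H_1$. The hypotheses are equally likely, and $2\mu=|\mu_2-\mu_1|>0$. A two-state time-invariant rule keeps a state $T_n\in\{1,2\}$ and announces a decision $d_N$, where

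$$T_n=f(T_{n-1},X_n),\qquad d_N=d(T_N)\in\{H_0,H_1\}. \tag{1}$$

The transition function $f$ may be randomized, independently at each step, and may be designed with knowledge of $N$. The initial state $T_0$ is independent of the hypothesis and the data. The probability of a wrong decision is written $P_N(e)$.

Let $P_s^*(2,N)$ be the infimum of $P_N(e)$ over these rules when $T_0$ is uniformly distributed. Let $P^*(2,N)$ be the infimum when the distribution of $T_0$ is also free, and $P_{tv}^*(2,N)$ the infimum when, in addition, $f$ may depend on $n$. Then

$$P_{tv}^*(2,N)\le P^*(2,N)\le P_s^*(2,N). \tag{2}$$

Our subject is Theorem 9 of Cover, Freedman, and Hellman (1976), which states that

$$P_s^*(2,N)\sim\exp\left[-\frac{2\mu}{\sigma}\left((2\ln N)^{1/2}+\frac{\mu}{\sigma}\right)\right], \tag{3}$$

in the sense that the ratio of the two sides tends to one as $N\to\infty$.

The idea of the proof is that a useful machine must move, and so must respond to events of probability at least about $1/N$. No such event has a likelihood ratio much beyond the reciprocal of the right side of (3). The steady-state argument for bounded likelihood ratios then applies.

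Section 2 reviews earlier work. Section 3 records an inequality for one observation, and Section 4 proves (3). Section 5, which is not needed for (3), extends the formula to $P^*(2,N)$ and $P_{tv}^*(2,N)$. The proofs are self-contained.

## 2. HISTORY

Cover (1969) studied hypothesis testing with a time-varying finite memory. Hellman and Cover (1970) solved the time-invariant problem for infinitely many samples. They bounded the steady-state error in terms of the extreme values of the likelihood ratio, and inequality (10) below is the two-state case of their argument. For Gaussian observations the likelihood ratio is unbounded, and their lower bound is zero.

Cover, Freedman, and Hellman (1976) obtained (3) in two stages. The first reduces the problem to rules with symmetric thresholds $\pm M$. It rests on the thesis of Freedman (1971), from which they quote without proof three lemmas, the likelihood ratio form of the optimal rule, and its symmetry. The second stage optimizes $M$, using two-sided Gaussian tail estimates and a comparison of the steady-state and transient errors. They also conjectured that $P^*(2,N)\sim P_s^*(2,N)$, and argued informally that time variation gains little.

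We keep their threshold rule and, in shortened form, their upper bound. The simplification is in the lower bound, where both the reduction and the optimization disappear.

Time-varying two-state rules were later studied as tandem networks. Tay, Tsitsiklis, and Win (2008) showed that the error of a tandem always decays subexponentially. Under additional conditions they obtained lower bounds of order $\exp[-c(\ln N)^d]$ for $d>1$, which are far smaller than (3). Drakopoulos, Ozdaglar, and Tsitsiklis (2013) compared the two Markov chains induced by the hypotheses to show that one bit cannot give vanishing error when the likelihood ratio is bounded. They observed that a successful rule must keep moving, but with small transition probabilities, and both observations have quantitative counterparts below.

Berg, Ordentlich, and Shayevitz (2023) survey the field. A reduction to monotone finite-state tests also appears in the work of Wu, Wang, and Deng (2026) on streaming mean estimation. We know of no earlier proof of (3) other than the original one.

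## 3. A SINGLE OBSERVATION

After an affine change of the observations, we may take the variance to be one, with mean $+\mu$ under $H_0$ and $-\mu$ under $H_1$. Thus $\mu$ now stands for $\mu/\sigma$, and the likelihood ratio of $H_0$ to $H_1$ is $l(x)=e^{2\mu x}$. Let $\varphi$ be the standard normal density and $Q(t)=\int_t^\infty\varphi(x)\,dx$. Put

$$K=(2\ln N)^{1/2},\qquad \rho=e^{-2\mu(K+\mu)},\qquad \eta=Q(K).$$

The right side of (3) is $\rho$. Since $Q(K)\le\int_K^\infty (x/K)\varphi(x)\,dx=\varphi(K)/K\le 1/(NK)$,

$$N\eta\to0. \tag{4}$$

LEMMA 1. *Let $p$ and $q$ be the expectations of a function $0\le g(X)\le1$ under the two hypotheses, taken in either order. For every real $t$,*

$$q\le e^{2\mu(t+\mu)}p+Q(t). \tag{5}$$

*In particular, taking $t=K$,*

$$p\ge\rho\,(q-\eta). \tag{6}$$

*Proof.* The reflection $x\mapsto-x$ exchanges the hypotheses, so assume that $q$ is computed under $H_0$. On $\{x\le t+\mu\}$ we have $l(x)\le e^{2\mu(t+\mu)}$. The rest of the line has probability $Q(t)$ under $H_0$. Q.E.D.

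## 4. TIME-INVARIANT RULES WITH A SYMMETRIC START

We begin with the upper bound, which is due to Cover, Freedman, and Hellman.

LEMMA 2. $\limsup_{N\to\infty}P_s^*(2,N)/\rho\le1$.

*Proof.* Fix $\epsilon>0$, take $N$ so large that $K>2\epsilon$, and set $M=K+\mu-2\epsilon$. Let the machine go to a state deciding $H_0$ when $X_n>M$, go to a state deciding $H_1$ when $X_n<-M$, and otherwise stay where it is.

By symmetry it suffices to work under $H_0$. Let $q=\Pr(X>M)$ and $p=\Pr(X<-M)$. The density at $-x$ is $e^{-2\mu x}$ times the density at $x$, so $p\le e^{-2\mu M}q$. An error requires either that all observations lie in $[-M,M]$, or that the last one outside this interval be negative. Hence

$$P_N(e)\le(1-q)^N+\frac{p}{p+q}\le e^{-Nq}+e^{4\mu\epsilon}\rho. \tag{7}$$

Integrating $\varphi$ over $[K-2\epsilon,K-\epsilon]$ gives

$$Nq\ge N\epsilon\,\varphi(K-\epsilon)=\epsilon\,\varphi(\epsilon)\,e^{\epsilon K}.$$

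Since $\ln(1/\rho)$ grows only linearly in $K$, we have $e^{-Nq}/\rho\to0$. Divide (7) by $\rho$, let $N\to\infty$, and then let $\epsilon\to0$. Q.E.D.

For the lower bound, let $\alpha_k$ be the probability under $H_k$ of a transition from state 1 to state 2, and $\beta_k$ that of a transition from state 2 to state 1. For any rule, randomized or not, Lemma 1 applies to the pair $\alpha_0,\alpha_1$ and to the pair $\beta_0,\beta_1$.

LEMMA 3. *Let $N$ be so large that $r=(1-2N\eta)\rho$ is positive. Every time-invariant rule with uniform $T_0$ and $P_N(e)<\frac18$ satisfies*

$$P_N(e)\ge(1-1/N)(1-r)\,r. \tag{8}$$

*Proof.* Let $e_k$ be the error probability under $H_k$. Both $e_0$ and $e_1$ are below $\frac14$, so the two states give different decisions. Number them so that $d(1)=H_1$ and $d(2)=H_0$.

*The machine must move.* Under $H_0$ it errs if it starts in state 1 and never leaves. Thus $\frac14>\frac12(1-N\alpha_0)$, that is, $\alpha_0>1/(2N)$. Likewise $\beta_1>1/(2N)$. By (6),

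$$\alpha_1\ge r\alpha_0,\qquad \beta_0\ge r\beta_1. \tag{9}$$

*The steady-state error is at least $r(1-r)$.* The steady-state error probabilities are $s_0=\beta_0/(\alpha_0+\beta_0)$ and $s_1=\alpha_1/(\alpha_1+\beta_1)$. By (9), their average $s$ satisfies

$$s^2\ge s_0s_1\ge r^2(1-s_0)(1-s_1)\ge r^2(1-2s). \tag{10}$$

Therefore $(s+r^2)^2\ge r^2$, and $s\ge r(1-r)$.

*Stopping at time $N$ gains almost nothing.* Under $H_0$, each step multiplies $\Pr(T_n=1)-s_0$ by $\lambda=1-\alpha_0-\beta_0$, so

$$e_0=s_0+(\tfrac12-s_0)\lambda^N.$$

Put $\theta=2s_0$. Then $\theta<1$, since otherwise $e_0\ge\frac12$. Also $\lambda\ge-\beta_0\ge-\theta$, so $\lambda^N\ge-\theta^N$. It follows that

$$e_0\ge s_0\left[1-(1-\theta)\theta^{N-1}\right]\ge(1-1/N)\,s_0,$$

because $N\theta^{N-1}\le1+\theta+\theta^2+\cdots=1/(1-\theta)$. Likewise $e_1\ge(1-1/N)s_1$. Averaging gives (8). Q.E.D.

By (4), the right side of (8) is asymptotic to $\rho$. As $\rho\to0$, rules with $P_N(e)\ge\frac18$ also satisfy (8) for large $N$. Lemmas 2 and 3 therefore prove the theorem, which we state in the original units.

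THEOREM 1 (Cover, Freedman, and Hellman). *For equally likely hypotheses $\mathcal N(\mu_1,\sigma^2)$ and $\mathcal N(\mu_2,\sigma^2)$, with $2\mu=|\mu_2-\mu_1|>0$,*

$$\lim_{N\to\infty}\frac{P_s^*(2,N)}{\exp[-(2\mu/\sigma)((2\ln N)^{1/2}+\mu/\sigma)]}=1.$$

## 5. ARBITRARY INITIAL STATES AND TIME-VARYING RULES

A time-varying rule need not have a steady state. In its place we use a quantity which one observation can hardly decrease once it is small.

Return to the normalization of Section 3, and put $\delta=6e^{-\mu K}+Q(K/2)$. Then $6\rho\le\delta$ and $\delta\to0$. Taking $t=K/2$ in (5) shows that

$$p\le6\rho\quad\text{implies}\quad q\le\delta. \tag{11}$$

Assume that $N$ is so large that $\delta\le\frac12$, and set $c=(1-\delta)^2\rho$. Thus $\rho/4\le c\le\rho\le\frac1{12}$.

Consider any time-varying rule with any initial distribution. Absorb the decision into the last transition, so that $T_N=1$ means $H_1$ and $T_N=2$ means $H_0$. At each time $n<N$, number the states so that $\Pr(T_n=1\mid H_0)\le\frac12$. Define

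$$u_n=\Pr(T_n=1\mid H_0),\qquad v_n=\Pr(T_n=2\mid H_1),\qquad W_n=(c+u_n)(c+v_n).$$

Then $u_0+v_0=1$ and $P_N(e)=(u_N+v_N)/2$.

LEMMA 4. *If $1\le n\le N$ and $W_n\le4c^2$, then $W_{n-1}\le e^{8\eta}W_n$.*

*Proof.* Write $u,v$ for the values at time $n-1$, and $u',v'$ for those at time $n$. With $\alpha_k,\beta_k$ now denoting the transition probabilities of this step,

$$u'=(1-\alpha_0)u+\beta_0(1-u),\qquad v'=(1-\beta_1)v+\alpha_1(1-v). \tag{12}$$

Each factor of $W_n$ is at least $c$, and $W_n\ge4c(u'v')^{1/2}$. The hypothesis therefore gives

$$u',v'\le3\rho,\qquad u'v'\le c^2. \tag{13}$$

So each of the four terms on the right sides of (12) is at most $3\rho$. Using this, (11), and $6\rho\le\delta\le\frac12$, we obtain in turn

$$u\le\tfrac12\ \Rightarrow\ \beta_0\le6\rho\ \Rightarrow\ \beta_1\le\delta\ \Rightarrow\ v\le6\rho\ \Rightarrow\ \alpha_1\le6\rho\ \Rightarrow\ \alpha_0\le\delta\ \Rightarrow\ u\le6\rho.$$

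In particular, $u,v,\alpha_0,\beta_1$ are all at most $\delta$.

Put $a=\alpha_0/(1-\delta)$ and $b=\beta_1/(1-\delta)$. By (12), $u\le u'/(1-\delta)$. By (6), $\beta_0(1-u)\ge(1-\delta)\beta_0\ge bc-\rho\eta$. These estimates and their counterparts for $v$ give

$$\begin{aligned}
u-u'&=\alpha_0u-\beta_0(1-u)\le au'-bc+\rho\eta,\\
v-v'&=\beta_1v-\alpha_1(1-v)\le bv'-ac+\rho\eta.
\end{aligned}$$

Now, by (13),

$$(au'-bc)(c+v')+(bv'-ac)(c+u')=(a+b)(u'v'-c^2)\le0.$$

Since $\ln z\le z-1$, we conclude that

$$\ln\frac{W_{n-1}}{W_n}\le\frac{u-u'}{c+u'}+\frac{v-v'}{c+v'}\le\frac{2\rho\eta}{c}\le8\eta.$$

Q.E.D.

THEOREM 2. *Theorem 1 remains true with $P_s^*(2,N)$ replaced by $P^*(2,N)$ or by $P_{tv}^*(2,N)$.*

*Proof.* If $W_N\le4c^2e^{-8N\eta}$, then Lemma 4, applied for $n=N,N-1,\dots,1$, gives $W_0\le4c^2$. This is impossible, since $W_0\ge c(u_0+v_0)=c>4c^2$. Hence every rule satisfies

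$$c+P_N(e)=\frac{(c+u_N)+(c+v_N)}2\ge W_N^{1/2}>2c\,e^{-4N\eta}.$$

Consequently,

$$P_{tv}^*(2,N)\ge(1-\delta)^2\left(2e^{-4N\eta}-1\right)\rho.$$

The right side is asymptotic to $\rho$, because $\delta\to0$ and $N\eta\to0$. The matching upper bounds follow from (2) and Lemma 2. Q.E.D.

## 6. SUMMARY

The two-state Gaussian error rate can be found without identifying an optimal machine. A useful rule must leave the wrong state with probability at least $1/(2N)$ per step, and this alone bounds the likelihood ratios of its transitions sharply enough to give the exact constant. The same inequality for one observation, together with Lemma 4, shows that neither a choice of initial state nor time variation changes the asymptotic error. Machines with more than two states are not treated here.

## REFERENCES

BERG, T., ORDENTLICH, O., AND SHAYEVITZ, O. (2023), Statistical inference with limited memory: A survey, arXiv:2312.15225.

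COVER, T. M. (1969), Hypothesis testing with finite statistics, *Ann. Math. Stat.* **40**, 828–835.

COVER, T. M., FREEDMAN, M. A., AND HELLMAN, M. E. (1976), Optimal finite memory learning algorithms for the finite sample problem, *Information and Control* **30**, 49–85.

DRAKOPOULOS, K., OZDAGLAR, A., AND TSITSIKLIS, J. N. (2013), On learning with finite memory, *IEEE Trans. Inform. Theory* **59**; arXiv:1209.1122.

FREEDMAN, M. (1971), "A Finite Memory, Finite Time, Gaussian Hypothesis Testing Problem," M.S. Thesis, Massachusetts Institute of Technology (cited as described by Cover, Freedman, and Hellman).

HELLMAN, M. E., AND COVER, T. M. (1970), Learning with finite memory, *Ann. Math. Stat.* **41**, 765–782.

TAY, W. P., TSITSIKLIS, J. N., AND WIN, M. Z. (2008), On the subexponential decay of detection error probabilities in long tandems, *IEEE Trans. Inform. Theory* **54**, 4767–4771.

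WU, Z., WANG, Z., AND DENG, M. (2026), The cost of working memory in streaming mean estimation, arXiv:2610.39540.
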